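# On Exact Super-Expressive Representation for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A super-expressive network reaches any positive error with a fixed architecture. We determine when the error can be zero, and at what depth. For each dimension $D$ and degree $r$, we construct one network with floor, ReLU, ReQU and reciprocal activations that, as a single rational parameter varies, equals every piecewise polynomial or piecewise rational function of degree $r$ with rational data on all of $\mathbb R^D$. The partition may have any number of cells, with curved walls of degree at most $r$ and no regularity assumption. Width and depth $O\big(\binom{D+r}{r}\big)$ suffice, with a parameter of polynomial bit length for fixed $D$ and $r$. Our main result is that the least possible depth is $\Theta(D)$, whatever the degree. The lower bound $2D-1$ allows any fixed width, arbitrary real weights, and all o-minimal activations together with floor, sine and triangle waves. Finally, we prove that no other families of semialgebraic functions can be represented in this way.

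**Keywords:** Fixed-architecture neural networks, exact representation, super-expressive activation, piecewise polynomials, depth lower bounds

## 1 Introduction

### 1.1 Background and Our Result

Activations are called super-expressive if one architecture approximates every continuous function on a cube to any accuracy, with only the weights changing (Maiorov and Pinkus, 1999; Yarotsky, 2021; Zhang et al., 2022). Fan et al. (2026) made the cost of this explicit. They store a table in one integer by the Chinese Remainder Theorem, and read it with floor, ReLU, ReQU and a truncated reciprocal. Optimal parameter sizes have since been obtained with other activations (Li et al., 2026; Cheng et al., 2026).

One step of Fan et al. has no error at all. They show that a fixed architecture of depth $r+9$ equals every function that is a polynomial of degree $r$ with rational coefficients on each cell of a uniform Cartesian grid. They motivate this class by finite elements. This raises a basic question: *which families of functions can one architecture represent exactly, and how deep must it be?*

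On a uniform grid, the cell containing $x$ is simply $\lfloor Mx\rfloor$. In an unstructured mesh, or in the partition made by a ReLU network, arbitrarily many cells can meet at a point. Curved walls can also be tangent to one another. No grid separates such cells, however fine it is.

We answer the question for general partitions. Let $\mathrm{PR}_{D,r}$ be the class of piecewise rational functions whose pieces and walls have rational coefficients and degree at most $r$, and let $N=\binom{D+r}{r}$.

- **One network for all partitions (Theorem 1).** A single network $U(x,\theta)$ of width and depth $O(N)$ equals every $f\in\mathrm{PR}_{D,r}$ for a suitable rational $\theta\in(0,1)$. If $f$ has $n$ walls and $F$-bit coefficients, then $\theta$ has $(nNF)^{O(N)}$ bits. For $r=1$ this covers every ReLU network with rational weights.

- **Depth independent of the degree (Theorem 2).** The same class is represented by a single network of depth at most $CD$, where $C$ is an absolute constant.

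- **Linear depth is necessary (Theorem 3).** For a broad class of activations, any such architecture needs $D$ floor-like layers alternating with $D-1$ layers whose activations have a pole. In particular, for $D\ge2$ the truncated reciprocal of Fan et al. cannot replace the true reciprocal that we use.

- **The class is maximal (Theorem 4).** A family of semialgebraic functions is represented by one architecture, with our activations and rational weights, if and only if it lies in some $\mathrm{PR}_{D,r}$.

Thus the optimal depth is $\Theta(D)$, uniformly in $r$. By contrast, constant depth suffices for continuous targets on a cube when any positive error is allowed (Zhang et al., 2022).

### 1.2 Related Work

**Exact representation by growing networks.** Continuous piecewise linear functions and linear finite elements are ReLU networks (Arora et al., 2018; He et al., 2020), and two hidden layers suffice (Brunck et al., 2026). Piecewise polynomials are treated by Hu et al. (2026) and in arXiv:2612.12557. In these results the number of neurons grows with the partition.

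**Exact representation by fixed networks.** The closest result is the grid construction of Fan et al. (2026, Sections 4 and 5). Zhang et al. (2022) represent classifiers exactly on disjoint compact sets, where the classes are separated by a positive margin.

**Point location and integer division.** Grigoriev (2000) locates a point among $n$ algebraic surfaces with $O(\log n)$ branchings for fixed dimension and degree. Our total operation count does not depend on $n$. Several of our ingredients have classical sources.

- The dimension reduction in Theorem 1 adapts ideas of Meyer auf der Heide (1984) and Frank and Tardos (1987).
- Constant-time evaluation of polynomials and tables on finite sets of integers is described by Lürwer-Brüggemeier and Ziegler (2008), who credit Mansour, Schieber and Tiwari, and Bshouty.
- Lemma 1 combines that technique with the rational approximation of Newman (1964), in the spirit of Beigel et al. (1995).
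- Lemma 2 uses the partial fraction method of Kung (1976).
- Lemma 6 is an elementary form of the inequality of Abhyankar (1956) for valuations.

## 2 Preliminaries

Throughout, $D,r\ge1$, and all constants in $O(\cdot)$ are absolute. The bit length $\mathrm{bits}(\theta)$ of a rational number is the total binary length of its reduced numerator and denominator. We write $\nu_d(x)$ for the vector of all monomials of degree at most $d$. A polynomial of degree at most $d$ is identified with its coefficient vector $a$, so that its value is $a\cdot\nu_d(x)$.

**Definition 1 (Piecewise Rational Function).** Let $\mathcal H\subset\mathbb Z[x_1,\dots,x_D]$ be finite. A *cell* of $\mathcal H$ is a nonempty set consisting of all points with a given sign vector $(\operatorname{sgn}P(x))_{P\in\mathcal H}\in\{-1,0,1\}^{\mathcal H}$.

A function $f:\mathbb R^D\to\mathbb R$ belongs to $\mathrm{PR}_{D,r}$ if, for some $\mathcal H$ of degree at most $r$,
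$$f=P_\omega/Q_\omega\quad\text{on each cell }\omega .$$
Here $P_\omega,Q_\omega$ are integer polynomials of degree at most $r$, and $Q_\omega$ has no zero on $\omega$. We say that $f$ has *size* $(n,F)$, with integers $n,F\ge1$, if $|\mathcal H|\le n$ and all coefficients involved have absolute value at most $2^F$.

Cells of lower dimension are included, and continuity is not assumed. The class contains the finite element functions of degree $r$ with rational coefficients on any finite polytopal mesh with rational vertices, extended by zero. It also allows curved algebraic interfaces. With rational weights, every ReLU network lies in $\mathrm{PR}_{D,1}$, and every ReQU network with $\ell$ hidden layers lies in $\mathrm{PR}_{D,2^\ell}$.

**Definition 2 (Arithmetic Network).** An *architecture* specifies the layers of a feedforward network and the activation of each hidden neuron. The output is affine, biases count as weights, and depth counts hidden layers. A network is *arithmetic* if its activations are among
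$$\rho_{\rm floor}(t)=\lfloor t\rfloor,\qquad \rho_1(t)=\max(t,0),\qquad \rho_2(t)=\rho_1(t)^2,\qquad \rho_{\rm rec}(t)=\begin{cases}1/t,&t\ne0,\\0,&t=0.\end{cases}$$

Fan et al. use the first three together with $\rho_{\rm inv}$, which equals $1/t$ for $t\ge1$ and $2-t$ otherwise.

We have $t=\rho_1(t)-\rho_1(-t)$ and $t^2=\rho_2(t)+\rho_2(-t)$. Hence identity channels, products, absolute values and $\operatorname{sgn}t=|t|\rho_{\rm rec}(t)$ each cost $O(1)$ neurons. We place an identity layer between consecutive modules, so that their weights stay separate.

Both constructions use the following three modules. The first is proved in Section 7.

**Lemma 1 (Table lookup).** *For $k,q\ge1$ there is an arithmetic architecture of width $O(q)$ and depth $O(1)$, with all but $O(k+q)$ weights fixed, that has the following properties.*

1. *For every finite $X\subset\mathbb Z^k$ and every $g:X\to\mathbb Z^q$, some rational weights make it equal to $g$ on $X$.*
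2. *Suppose that $g(z)$ is determined by the truth values of $m\ge1$ inequalities $\ell_j(z)\ge0$, with $\ell_j$ integer affine. Suppose that their coefficients, the coordinates of points of $X$ and the values of $g$ are bounded by $2^b$, for an integer $b\ge1$. Then the weights can be chosen with bit length $(2kmb)^{O(k)}$.*

**Lemma 2 (Monomials in constant depth).** *In any number of variables and for any $d$, the map $\nu_d$ is computed everywhere by an arithmetic network of depth $3$ with rational weights.*

*Proof.* Let $p_j(t)=\prod_{i=1}^j(t+i)$. For $j\ge1$, partial fractions give $1/p_j(t)=\sum_{i\le j}c_{ij}/(t+i)$ with rational $c_{ij}$. So two reciprocal layers compute $p_1,\dots,p_d$ for $t\ge0$. Together with $1$, these span the polynomials of degree at most $d$.

For real $t$ and $j\ge1$, use $t^j=\rho_1(t)^j+(-1)^j\rho_1(-t)^j$. By polarization, each monomial is a rational combination of powers of integer linear forms. ∎

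**Lemma 3 (One parameter).** *Suppose that an arithmetic architecture of width $W$ and depth $L\ge1$ represents a family of functions on $\mathbb R^D$ with rational weights. Suppose that at most $q$ weights per layer depend on the target, and that they are taken in a fixed pattern from one list of $q$ rational numbers.*

*Then there is an arithmetic network $U(x,\theta)$ with fixed rational weights, width $O(W+q+D)$ and depth $O(L+q)$, such that each target equals $U(\cdot,\theta)$ for some $\theta\in\mathbb Q\cap(0,1)$. If the list has entries of bit length at most $b$, then $\mathrm{bits}(\theta)=O(qb)$. With a larger fixed width, the depth can be made $O(L)$.*

*Proof.* Write each entry of the list as $(a-a')/a''$ with positive integers $a,a',a''$. Let $B$ be one more than the largest of these $3q$ integers. Let $K$ have them as its base-$B$ digits, and put $\theta=1/(B+1/K)$.

Since $K\ge2$, we have $B=\lfloor1/\theta\rfloor$ and $K=1/(1/\theta-B)$. Digit $i$ equals
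$$\lfloor KB^{-i}\rfloor-B\lfloor KB^{-i-1}\rfloor .$$
The powers of $1/B$ are computed by successive products in width and depth $O(q)$, or by Lemma 2 in constant depth. This recovers the list.

Carry the list through the network. Before each original affine map, insert one layer of products to implement its variable weights. ∎

## 3 Representation of Piecewise Rational Functions

We first construct a small network and bound the length of its parameter.

**Theorem 1 (Arbitrary Partitions).** *Let $N=\binom{D+r}{r}$. There is an arithmetic network $U:\mathbb R^D\times\mathbb R\to\mathbb R$ with fixed rational weights, width $O(N)$ and depth $O(N)$ with the following property. For every $f\in\mathrm{PR}_{D,r}$ of size $(n,F)$, there is $\theta\in\mathbb Q\cap(0,1)$ such that*
$$U(x,\theta)=f(x)\quad\text{for all }x\in\mathbb R^D,\qquad \mathrm{bits}(\theta)\le(nNF)^{O(N)}.$$

### 3.1 Idea of the Construction in Theorem 1

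*1. Linearize.* The walls are linear forms in $y=\nu_r(x)\in\mathbb R^N$.

*2. Normalize and round.* Rounding $y/\|y\|_1$ to a fine grid determines the sign of every form that is not nearly zero.

*3. Remove one dimension.* The undecided forms have a common null vector, which a table supplies. Subtracting a multiple of it preserves their signs and kills one coordinate. The next normalization magnifies the remainder, however small it is.

*4. Evaluate.* After $N$ rounds all signs are known, and a last table supplies the formula for the cell.

### 3.2 Proof of Theorem 1

Regard $\mathcal H$ as a subset of $\mathbb Z^N$ and add the unit vectors $e_1,\dots,e_N$ to it. This only refines the cells. Put
$$n'=n+N,\qquad H=2^F,\qquad M=3N^2N!\,H^N .$$
For $z\in\mathbb Z^N$, define the *pattern* $\tau=(\tau_a)_{a\in\mathcal H}$ by
$$\tau_a=\begin{cases}\operatorname{sgn}(a\cdot z),&|a\cdot z|>NH,\\0,&\text{otherwise.}\end{cases}$$

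We attach a vector $v$ and an index $i$ to each pattern. If the forms with $\tau_a=0$ span $\mathbb R^N$, take $v=0$ and $i=1$. Otherwise, extend a basis chosen among them to $N-1$ independent members of $\mathcal H$. The signed maximal minors give a nonzero $v\in\mathbb Z^N$ annihilated by all these forms, with $\|v\|_\infty\le N!H^N$. Choose its sign and the index $i$ so that $v_i>0$.

For $y\in\mathbb R^N$, put $u=y\,\rho_{\rm rec}(\|y\|_1)$ and $z=\lfloor Mu\rfloor$. Let $\tau(y)$ be the pattern of $z$, with its attached $v$ and $i$, and define
$$T(y)=v_iu-u_iv .$$

**Lemma 4 (One round).** *For all $y\in\mathbb R^N$ and $a\in\mathcal H$,*
$$\operatorname{sgn}(a\cdot y)=\begin{cases}\tau_a(y),&\tau_a(y)\ne0,\\ \operatorname{sgn}(a\cdot T(y)),&\tau_a(y)=0.\end{cases}\tag{1}$$
*Moreover $T(0)=0$, and for $y\ne0$ the support of $T(y)$ is a proper subset of the support of $y$.*

*Proof.* The case $y=0$ is immediate, so assume $\|u\|_1=1$. We have $|a\cdot z-Ma\cdot u|\le NH$. This gives the first case of (1). It also shows that $|a\cdot u|\le2NH/M$ whenever $\tau_a=0$.

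Suppose that $N$ forms with $\tau_a=0$ were independent. Their matrix has a nonzero integer determinant, so the entries of its inverse are at most $(N-1)!H^{N-1}$ in absolute value. Then
$$\|u\|_1\le N^2(N-1)!H^{N-1}\cdot\frac{2NH}{M}<1,$$
a contradiction. Hence $v_i>0$. For $\tau_a=0$ we get $a\cdot T(y)=v_i\,a\cdot u$, which completes (1).

If $y_l=0$, then $z_l=0$, so $\tau_{e_l}=0$. It follows that $v_l=0$ and $T(y)_l=0$. In particular $y_i\ne0$, whereas $T(y)_i=0$. ∎

*Proof of Theorem 1.* A set of $h$ affine functions on $\mathbb R^N$ has at most $(2h+1)^N$ sign vectors. This follows by induction, since a new hyperplane adds at most two cells for each cell induced on it. So both the patterns and the sign vectors of $\mathcal H$ on $\mathbb R^N$ can be labeled by $1,\dots,R$, where $R=(4n'+1)^N$.

We use three instances of Lemma 1.

| Table | Input | Output | $k$ | $m$ |
|---|---|---|---|---|
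| A | $z\in\{-M,\dots,M\}^N$ | $v$, $e_i$ and the label of $\tau$ | $N$ | $2n'$ |
| B | labels of $\tau(y)$ and of the sign vector of $T(y)$ | label of the sign vector of $y$ | $2$ | $2R$ |
| C | label of the sign vector of $\nu_r(x)$ | coefficients of $P_\omega,Q_\omega$ | $1$ | $R$ |

Table A is determined by the inequalities $\pm a\cdot z\ge NH+1$. Table B is well defined by (1). For B and C, the inequalities compare each input with $1,\dots,R$.

*Construction.* Compute $y^{(0)}=\nu_r(x)$ by at most $r\le N$ layers of products. One application of $T$ takes width $O(N)$ and depth $O(1)$, using table A and the products $u_i=e_i\cdot u$ and $v_i=e_i\cdot v$.

Compute $y^{(j+1)}=T(y^{(j)})$ for $0\le j<N$, and keep the label of each $\tau(y^{(j)})$. By Lemma 4, $y^{(N)}=0$, so its sign vector is known. Applying table B for $j=N-1,\dots,0$ gives the sign vector of $y^{(0)}$. Table C then gives $P_\omega$ and $Q_\omega$, and we output $P_\omega(x)\rho_{\rm rec}(Q_\omega(x))=f(x)$.

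*Width and depth.* There are $O(N)$ modules, each of width $O(N)$ and depth $O(1)$. Besides their outputs, we carry only $y^{(0)}$ and $N$ labels.

*Parameter length.* The weights that depend on $f$ are $M$ and those of the three tables. They form one list of $O(N)$ numbers, and occupy $O(N)$ positions per layer. Each table satisfies Lemma 1 with $b=O(N(F+\log_2(nN)))$, so its weights have $(nNF)^{O(N)}$ bits. Lemma 3 finishes the proof. ∎

## 4 Representation at a Depth Independent of the Degree

Theorem 1 spends one round on each of the $N$ monomials. We now show that the number of rounds is governed by $D$ alone.

**Theorem 2 (Depth Linear in the Dimension).** *There is an absolute constant $C$ with the following property. For all $D$ and $r$ there is an arithmetic network $U(x,\theta)$ with fixed rational weights and depth at most $CD$, such that every $f\in\mathrm{PR}_{D,r}$ equals $U(\cdot,\theta)$ on $\mathbb R^D$ for some $\theta\in\mathbb Q\cap(0,1)$.*

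### 4.1 Idea of the Construction in Theorem 2

*1. Read many scales at once.* If $|a\cdot y|$ is comparable to a known scale $s$, its sign is determined by the residue of $\lfloor My/s\rfloor$ modulo a constant. This holds even when $y/s$ is enormous, because the large parts cancel modulo that constant.

*2. Find a missing scale.* If our list of scales is insufficient, the residues may mislead us. Even so, they identify a bounded number of forms, one of which has a magnitude missing from the list.

*3. Count independent scales.* We enlarge the list by products of powers of these magnitudes. Any $D+1$ polynomials in $D$ variables are algebraically dependent, so $D$ enlargements suffice.

### 4.2 Proof of Theorem 2

Let $\mathcal A\subset\mathbb Z^K$ be finite, and let $H\ge1$ be an integer with $\|a\|_1\le H$ on $\mathcal A$. Given integers $1\le C_0\le C_1$, put
$$M=3HC_0,\qquad \Gamma=2(MC_1+H)+1 .$$
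Fix $y\in\mathbb R^K$. A *scale* is a number $s>0$. Let $\langle a\rangle_s$ be the representative of $a\cdot\lfloor My/s\rfloor$ modulo $\Gamma$ in $(-\Gamma/2,\Gamma/2)$. We say that

- $a$ is *visible* at $s$ if $|\langle a\rangle_s|>H$;
- $s$ *matches* $a$ if $s/C_0\le|a\cdot y|\le C_0s$.

If $|a\cdot y|\le C_1s$, the reduction modulo $\Gamma$ changes nothing, and so
$$\big|\langle a\rangle_s-Ma\cdot y/s\big|\le H.\tag{2}$$
This has three consequences. A form with $a\cdot y=0$ is never visible. A form is visible at every scale that matches it. A form visible at $s$ satisfies $|a\cdot y|\ge s/M$.

The *reading* of $y$ at a finite list $\Sigma$ of scales consists of the vectors $\lfloor My/s\rfloor\bmod\Gamma$ and the signs $\operatorname{sgn}(s-s')$, for $s,s'\in\Sigma$. It determines every $\langle a\rangle_s$. Lists of a given length have only finitely many possible readings.

Call $\Sigma$ *complete* if each $a\in\mathcal A$ with $a\cdot y\ne0$ is visible at some $s\in\Sigma$ with $|a\cdot y|\le C_1s$. Enlarging a complete list keeps it complete.

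For a complete list, $a\cdot y=0$ exactly when $a$ is visible at no scale of the list. Otherwise, the largest scale $s(a)$ at which $a$ is visible satisfies
$$s(a)/M\le|a\cdot y|\le C_1s(a),\qquad \operatorname{sgn}(a\cdot y)=\operatorname{sgn}\langle a\rangle_{s(a)},\tag{3}$$
by completeness and (2). Thus the reading at a complete list determines all signs.

**Lemma 5 (Witnesses).** *Given $\mathcal A$ and $C_0$, one can choose $C_1$ and assign to each reading a set $\mathcal B\subset\mathcal A$ of at most $K$ witnesses so that the following holds. If every $b\in\mathcal B$ with $b\cdot y\ne0$ is matched by a scale in $\Sigma$, then $\Sigma$ is complete.*

*Proof.* There are finitely many ways to express a member of $\mathcal A$ as a linear combination of independent members. Let the integer $\Delta\ge1$ bound the sum of the absolute coefficients in all of them. Put $C_1=\Delta C_0$.

Let $s_1>\dots>s_m$ be the distinct scales in $\Sigma$, and put $s_{m+1}=0$. Let $\mathcal A_j$ consist of the forms visible at none of $s_1,\dots,s_j$. The chain
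$$\mathcal A=\mathcal A_0\supset\mathcal A_1\supset\dots\supset\mathcal A_m$$
depends only on the reading. Extending bases from $\mathcal A_m$ upward, choose an independent set $\mathcal B\subset\mathcal A$ such that $\mathcal A_j$ lies in the span of $\mathcal B\cap\mathcal A_j$ for each $j$.

Assume that all nonvanishing witnesses are matched. If $b\in\mathcal B\cap\mathcal A_j$ is matched by $s_l$, it is visible at $s_l$, so $l>j$. Hence $|b\cdot y|\le C_0s_{j+1}$ for all $b\in\mathcal B\cap\mathcal A_j$. It follows that
$$|a\cdot y|\le C_1s_{j+1}\qquad(a\in\mathcal A_j,\ 0\le j\le m).$$
If $a\cdot y\ne0$, then $a\notin\mathcal A_m$, so $a\in\mathcal A_j\setminus\mathcal A_{j+1}$ for some $j<m$. It is then visible at $s_{j+1}$ and satisfies the required bound. ∎

**Lemma 6 (At most $D$ independent scales).** *Let $E=((D+1)r)^D$, and let $\mathcal H$ be a finite set of polynomials of degree at most $r$. There is an integer $c\ge1$ with the following property. Whenever $P_0,\dots,P_D\in\mathcal H$ do not vanish at $x\in\mathbb R^D$, some nonzero $e\in\mathbb Z^{D+1}$ with $\|e\|_\infty\le E$ satisfies*
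$$c^{-1}\le\prod_{i=0}^D|P_i(x)|^{e_i}\le c.\tag{4}$$

*Proof.* Consider the $(E+1)^{D+1}$ products $P^\alpha=\prod_iP_i^{\alpha_i}$ with $0\le\alpha_i\le E$. They lie in a space of polynomials of dimension at most
$$((D+1)rE+1)^D\le E(E+1)^D .$$
So they satisfy a nontrivial relation $\sum_\alpha\lambda_\alpha P^\alpha=0$. Fix one relation for each of the finitely many tuples $(P_0,\dots,P_D)$.

At $x$, the terms with $\lambda_\alpha\ne0$ are nonzero and sum to zero. Hence there are at least two, and the largest in absolute value is at most $(E+1)^{D+1}$ times the second largest. If these terms have indices $\alpha$ and $\alpha'$, take $e=\alpha-\alpha'$. Only finitely many ratios $\lambda_\alpha/\lambda_{\alpha'}$ occur, so one $c$ works for all tuples and all $x$. ∎

*Proof of Theorem 2.* Let $\mathcal H$ describe $f$, and assume $1\in\mathcal H$. The network cannot take roots, so we work with powers of the walls. Put
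$$L=E!,\qquad K=\binom{D+rL}{D},\qquad y=\nu_{rL}(x),\qquad\mathcal A=\{P^L:P\in\mathcal H\},\qquad C_0=c^L,$$
and take $C_1$ from Lemma 5.

*Building the scales.* Start with $\Sigma_0=(1)$. The reading at $\Sigma_j$ gives witnesses $P_{j,1}^L,\dots,P_{j,K}^L$ with $P_{j,l}\in\mathcal H$, where we pad with the polynomial $1$ if necessary. Let $g_{j,l}=|P_{j,l}(x)|$ if this is nonzero, and $g_{j,l}=1$ otherwise. Define
$$\Sigma_{j+1}=\big(s\,g_{j,l}^{\,t}:\ s\in\Sigma_j,\ 1\le l\le K,\ t\in\mathbb Z,\ |t|\le EL\big).$$
This list contains $\Sigma_j$. Counting repetitions, $\Sigma_j$ has length $(K(2EL+1))^j$, which is independent of $f$ and $x$.

*The list $\Sigma_D$ is complete.* Suppose it is not. Then none of $\Sigma_0,\dots,\Sigma_D$ is complete. By Lemma 5, for each $0\le j\le D$ there is $P_j\in\{P_{j,1},\dots,P_{j,K}\}$ such that $P_j(x)\ne0$ and no scale of $\Sigma_j$ matches $P_j^L$.

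Apply Lemma 6 to $P_0,\dots,P_D$, and let $j$ be the last index with $e_j\ne0$. Since $e_j$ divides $L$, the number
$$s=\prod_{i<j}|P_i(x)|^{-e_iL/e_j}$$
belongs to $\Sigma_j$. Raising (4) to the power $L/e_j$ gives $C_0^{-1}\le|P_j(x)|^L/s\le C_0$. So $s$ matches $P_j^L$, a contradiction.

*Recovering the signs.* For each entry $s$ of $\Sigma_D$, choose $P_s\in\mathcal H$ such that $s$ is the largest scale at which $P_s^L$ is visible. Take $P_s=1$ if there is none. These choices can be made from the reading alone. Let $\Sigma^*$ be the list of the positive numbers $|P_s(x)|$.

Suppose that $P\in\mathcal H$ and $P(x)\ne0$, and put $s=s(P^L)$. By (3), both $|P(x)|^L$ and $|P_s(x)|^L$ lie in $[s/M,C_1s]$. Therefore
$$(MC_1)^{-1}\le|P(x)|/|P_s(x)|\le MC_1 .$$
Now take a new reading at $\Sigma^*$, with vector $\nu_r(x)$, forms $\mathcal H$ and constants $C_0^*=C_1^*=MC_1$. Every nonvanishing form is matched, so $\Sigma^*$ is complete for these data. This reading determines the cell $\omega$ of $x$.

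*Realization by a fixed network.* Lemma 2 computes $y$ in constant depth. Each reading takes $O(1)$ layers of reciprocals, products, floors and signs, using $t\bmod\Gamma=t-\Gamma\lfloor t/\Gamma\rfloor$.

A reading ranges over a finite set of integer vectors. Hence Lemma 1 returns the coefficients of the polynomials selected from it in $O(1)$ layers. These are the $P_{j,l}$, the $P_s$, or finally $P_\omega$ and $Q_\omega$. One layer of products evaluates them at $x$.

We have $g_{j,l}=|P_{j,l}(x)|+1-\operatorname{sgn}|P_{j,l}(x)|$. Lemma 2, applied to $g_{j,l}$ and its reciprocal, and one layer of products give $\Sigma_{j+1}$ in constant depth.

There are $D+2$ readings, taken at $\Sigma_0,\dots,\Sigma_D,\Sigma^*$. So the depth is $O(D)$. The number of neurons in every module depends only on $D$ and $r$, and the target affects only the rational weights. The last assertion of Lemma 3 completes the proof. ∎

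## 5 Necessity of Linear Depth

Fix an o-minimal expansion of the real field, for example $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994). Call its definable sets and maps *tame*. Activations are defined on all of $\mathbb R$, after extension by zero if necessary.

**Definition 3 (Poles and Stepped Activations).** A tame activation has a *pole* if it is unbounded in every neighborhood of some real point. An activation is *stepped* if it is not tame and has the form
$$\sigma(t)=g(t,\lfloor t/T\rfloor),$$
where $T>0$ and $g:\mathbb R^2\to\mathbb R$ is tame and continuous.

In $\mathbb R_{\rm an,exp}$, the tame activations include ReLU and its powers, both reciprocals, the step function, sigmoid, $\exp$, $\log$ and $\arcsin$. The stepped activations include floor, sine, the triangle wave and the EUAF of Zhang et al. (2022). The identity is tame, so skip connections are covered.

**Theorem 3 (Depth Lower Bound).** *Consider an architecture whose activations are tame or stepped. Suppose that, with arbitrary real weights, it represents on $[0,1]^D$ every finite sum $\sum_i\rho_1(\ell_i(x))$ with integer affine $\ell_i$. Then it has hidden layers*
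$$l_1<l_1'<l_2<\dots<l_{D-1}'<l_D$$
*such that each $l_i$ contains a stepped activation and each $l_i'$ contains an activation with a pole. In particular, its depth is at least $2D-1$.*

Each of these targets has a single hidden layer, so the depth is forced entirely by sharing one architecture. Together with Theorem 2, this places the least depth for $\mathrm{PR}_{D,r}$ between $2D-1$ and $CD$ for every $r$.

A first layer with fewer than $D$ neurons makes the output constant in some direction. Hence, for $r=1$, the width and depth in Theorem 1 both have optimal order.

### 5.1 Proof Idea of Theorem 3

Near a point where its input is continuous, a floor takes at most two values. It can take more only after a pole has magnified the neighborhood. Each time this happens, we move our point to a rational flat of one higher dimension, where continuity is restored. If the network runs out of layers too early, we end at a kink of the target where the network is smooth.

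### 5.2 Proof of Theorem 3

We use the following standard facts (van den Dries, 1998, Chapters 3, 4 and 7).

- The finite members of a definable family have bounded cardinality.
- Tame injections preserve dimension. The part of a tame set lying in fibres of dimension $d$ has dimension $d$ plus that of its base, and this base is uniformly definable.
- A tame map on an open subset of $\mathbb R^D$ is $C^1$ outside a relatively closed tame set of dimension less than $D$.
- A tame function of one variable has one-sided limits in $[-\infty,\infty]$.

Let $G=\{1,\dots,J\}/(J+1)$. A *grid flat* of dimension $0$ is a point of $G^D$. For $1\le j\le D-1$, a grid flat of dimension $j$ is a set
$$A_j=A_{j-1}+\mathbb R\,(0,\dots,0,1,w),\qquad w\in G^{D-j},$$
where $A_{j-1}$ is a grid flat of dimension $j-1$ and the entry $1$ is in position $j$. Each $A_j$ is a graph over the first $j$ coordinates.

**Lemma 7 (One move).** *Consider a definable family of maps $h$, each defined on an open box $V\subset\mathbb R^D$. For all sufficiently large $J$, every member has the following properties.*

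1. *If $V=(0,1)^D$, then $h$ is $C^1$ near some point of $G^D$.*
2. *If $V$ meets a grid flat $A_{j-1}$, where $1\le j\le D-1$, then $h$ is $C^1$ near some point of $V$ on a grid flat $A_j$.*

*Proof.* We first claim that, in a definable family of subsets of $\mathbb R^k$ of dimension less than $k$, no member contains $G^k$ when $J$ is large. For $k=1$ this is the bound on finite members. For $k>1$, the points of $\mathbb R^{k-1}$ with infinite fibre form a set of dimension less than $k-1$. By induction, some point of $G^{k-1}$ has a finite fibre. That fibre has bounded size, so it does not contain $G$.

Let $Z\subset V$ be the set of points near which $h$ is not $C^1$. Then $\dim Z<D$, and the claim gives part 1.

For part 2, consider
$$\psi(a,t,w)=a+t(0,\dots,0,1,w),\qquad a\in A_{j-1},\ t>0,\ w\in\mathbb R^{D-j}.$$
The image determines $a$, then $t$, then $w$. So $\psi$ is injective and $\dim\psi^{-1}(Z)<D$.

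Let $B$ be the set of $w$ over which $\psi^{-1}(Z)$ has a fibre of dimension $j$. Then $\dim B<D-j$. Treating the coefficients of $A_{j-1}$ as real parameters, the sets $B$ form a definable family independent of $J$. By the claim, there is $w\in G^{D-j}\setminus B$.

The pairs $(a,t)$ with $\psi(a,t,w)\in V$ form a nonempty open set of dimension $j$. One of them therefore has $\psi(a,t,w)\notin Z$. ∎

*Proof of Theorem 3.* For each grid flat $A$ of dimension $D-1$, choose an integer affine function $\ell_A$ with zero set $A$. Put
$$f_J=\sum_A\rho_1(\ell_A).$$
All summands are convex, so $f_J$ is not differentiable at any point of any $A$. Choose weights for which the network $\Phi$ equals $f_J$ on the cube. Below, "boundedly many" refers to a bound depending only on the architecture.

Let $h_l$ be the output of layer $l$. We process the layers in order and maintain an open box $V\subset(0,1)^D$, initially the whole open cube. We also make *moves*. After $j+1$ moves, we have a point $p\in V$ on a grid flat of dimension $j$. The invariant is:

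> On $V$, the integer $\lfloor t/T\rfloor$ of each stepped neuron processed so far takes boundedly many values.

Under this invariant, each processed stepped neuron is a case distinction among boundedly many integers. Treat these integers, the weights and the corners of $V$ as real parameters. Then $h_l|_V$ belongs to a definable family that depends only on the architecture.

We mark some layers as *settled*. For such a layer, $h_l$ will be bounded near $p$ and have boundedly many limit points along sequences tending to $p$. The input layer is marked unsettled. There are three cases for layer $l+1$.

*Case 1: layer $l$ is unsettled and layer $l+1$ has no stepped neuron.* The invariant persists. Mark layer $l+1$ unsettled.

*Case 2: layer $l$ is settled.* Each pre-activation of layer $l+1$ is bounded near $p$ and has boundedly many limit points there. After shrinking $V$ around $p$, each new integer takes at most two values per limit point. So the invariant persists.

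If layer $l+1$ has no pole, all its activations have finite one-sided limits everywhere. Each limit point of a pre-activation then produces at most three limit points of the output, and we mark the layer settled. If it has a pole, mark it unsettled.

*Case 3: layer $l$ is unsettled and layer $l+1$ has a stepped neuron.* If this is the $D$-th occurrence of Case 3, stop. Otherwise make a move: apply Lemma 7 to the map consisting of $h_l$ and the outputs of the tame neurons of layer $l+1$. This map is continuous at the new point $p$. After shrinking $V$ around $p$, each new integer takes at most two values. The invariant persists, and layer $l+1$ can be marked settled.

The sequence of cases depends only on the architecture. Strictly between two occurrences of Case 3 there must be a layer with a pole. So the theorem holds if Case 3 occurs $D$ times.

Suppose that it occurs at most $D-1$ times. Then we reach the output, and $\Phi|_V$ belongs to a definable family depending only on the architecture. Apply Lemma 7 to $\Phi|_V$, at least once, until $D$ moves have been made in total. Only finitely many families are used, so $J$ can be fixed in advance to be large enough for all of them.

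We obtain an interior point of the cube that lies on a grid flat of dimension $D-1$ and near which $\Phi$ is $C^1$. This contradicts $\Phi=f_J$. ∎

## 6 Characterization of the Representable Families

A function is *semialgebraic* if its graph is a finite Boolean combination of real polynomial inequalities. Among such functions, our constructions cover every family that a fixed arithmetic architecture can represent with rational weights.

**Theorem 4 (Characterization).** *For a family $\mathcal F$ of semialgebraic functions $\mathbb R^D\to\mathbb R$, the following are equivalent.*

1. *One arithmetic architecture represents every member of $\mathcal F$ with rational weights.*
2. *$\mathcal F\subset\mathrm{PR}_{D,r}$ for some $r$.*
3. *One arithmetic network of depth at most $CD$, with fixed rational weights, represents every member of $\mathcal F$ as a single rational parameter varies.*

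We use two standard results. First, the domain of a semialgebraic function can be partitioned into finitely many connected semialgebraic analytic manifolds, called *strata*, on each of which the function is analytic (Bochnak et al., 1998, Chapters 2 and 9).

Second, any finite $\mathcal G\subset\mathbb Q[x_1,\dots,x_D]$ of degree at most $d$ extends to a finite set of rational polynomials whose cells are connected and whose degrees are bounded in terms of $D$ and $d$ alone. This is cylindrical decomposition combined with Thom's lemma (Basu et al., 2006, Chapter 5). One closes the set under $\partial/\partial x_D$, projects, and repeats in the remaining variables. Each projection polynomial involves at most two members, so the degree bound does not depend on $|\mathcal G|$.

*Proof of Theorem 4.* Theorem 2 gives (2)⇒(3). Absorbing the parameter into the biases gives (3)⇒(1). Assume (1), and let $f\in\mathcal F$. Write $Z(I)$ for the common real zero set of a set $I$ of polynomials.

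*Local formulas.* Choose $d$, depending only on the architecture, to bound the degrees of all numerators and denominators that arise when each activation is replaced by a constant, $t$, $t^2$ or $1/t$. Let $\Pi$ be the countable space of rational polynomials of degree at most $d$. Let $I_x\subset\Pi$ consist of those vanishing at $x$.

We claim that $f=P/Q$ on a neighborhood of $x$ in $Z(I_x)$, for some $P,Q\in\Pi$ with $Q(x)\ne0$. Argue by induction over the neurons, and suppose that a pre-activation has such a form $P/Q$.

If its value at $x$ is an integer $k$, then $P-kQ\in I_x$. So the neuron is a rational constant near $x$ in $Z(I_x)$. Otherwise, near that value the activation equals an integer constant, $t$, $t^2$ or $1/t$. In both cases the output has the required form.

*Finitely many formulas suffice.* For a subspace $I\subset\Pi$ and $P,Q\in\Pi$, let $X(I,P,Q)$ be the set of $x\in Z(I)$ such that $Q(x)\ne0$ and $Qf=P$ near $x$ in $Z(I)$. We show by induction on dimension that every semialgebraic set $S$ is covered by finitely many of these sets.

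We may assume that $S$ is a connected analytic manifold. Let $I$ consist of the members of $\Pi$ that vanish on $S$. Call $x\in S$ *generic* if $I_x=I$. Since $\Pi$ is countable, almost every point of $S$ is generic.

Partition $Z(I)$ into strata on which $f$ is analytic. Group the points of $S$ according to which strata have them in their closure. This gives finitely many semialgebraic groups, and a group without generic points has dimension less than $\dim S$.

If a group has a generic point $x$, take its local formula $P/Q$. By analytic continuation, $Qf=P$ on every stratum whose closure contains $x$. Hence $Qf=P$ near every point of the group, within $Z(I)$. So $X(I,P,Q)$ covers the group apart from $S\cap\{Q=0\}$, which has smaller dimension. This completes the induction.

*Global description.* Cover $\mathbb R^D$ by finitely many sets $X(I_i,P_i,Q_i)$. Let $\mathcal G$ consist of bases of the $I_i$, all $Q_i$, and all $P_iQ_j-P_jQ_i$. Extend $\mathcal G$ to a set $\mathcal H$ with connected cells and degree at most $r$, where $r\ge2d$ depends only on $D$ and $d$.

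Let $\omega$ be a cell and $x\in\omega\cap X(I_i,P_i,Q_i)$. Then $\omega\subset Z(I_i)$, the polynomial $Q_i$ has no zero on $\omega$, and $f=P_i/Q_i$ near $x$ in $\omega$. Two such formulas that agree at one point of $\omega$ agree throughout $\omega$, because $P_iQ_j-P_jQ_i$ has constant sign there. By connectedness, one formula holds on all of $\omega$. Clearing denominators gives $f\in\mathrm{PR}_{D,r}$. ∎

Arbitrary real coefficients cannot be admitted in Theorems 1 and 2, even with real weights. At rational inputs, an arithmetic network with $p$ weights takes values in the field generated by those weights. It therefore cannot equal a piecewise linear function with $p+1$ algebraically independent values at rational nodes.

## 7 Proof of Lemma 1

Every $g$ satisfies the hypothesis of part 2 for some $m$ and $b$: compare each coordinate with each of its possible values. It is therefore enough to prove part 2.

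*From a table to a ratio of polynomials.* Put $t_j=2\ell_j(z)+1$ and $\beta=2b+k+2$. On $X$ we have $1\le|t_j|\le2^\beta$, and the signs of the $t_j$ determine $g$. Let
$$w=2(m+b+2),\qquad p(t)=\prod_{i=0}^{\beta}(t+2^i)^w .$$
For $1\le t\le2^\beta$, every ratio $|2^i-t|/(2^i+t)$ is at most $1$, and one is at most $1/3$. Since $w$ is even,
$$0\le p(-t)\le3^{-w}p(t).$$

For $\sigma\in\{\pm1\}^m$, let $g_\sigma$ be the value of $g$ at that sign vector, or $0$ if it does not occur. Define
$$W_\sigma=\prod_{j=1}^mp(\sigma_jt_j),\qquad P=\sum_\sigma g_\sigma W_\sigma,\qquad Q=\sum_\sigma W_\sigma .$$
At $z\in X$, the true sign vector has positive weight $W_\sigma$, and every other weight is at most $3^{-w}$ times as large. Hence
$$\|P/Q-g\|_\infty\le2^{m+b+1}3^{-w}<\tfrac12 ,$$
and $g=\lfloor P/Q+\frac12\rfloor$ componentwise.

The $q+1$ integer polynomials in $(P,Q)$ have degree at most $d=mw(\beta+1)$. The absolute values of the coefficients of each sum to at most $A=2^{m+b+d(\beta+1)}$. It remains to evaluate them on $X$.

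*Evaluation by one reciprocal and two floors.* Let $R(z)=\sum_{|\alpha|\le d}c_\alpha z^\alpha$ be one of these polynomials. Put $S=(d+1)^k$ and $e_i=S+(d+1)^{i-1}$.

Suppose that $|\alpha|\le d$ and $e\cdot\alpha'=e\cdot\alpha$. Since $e\cdot\alpha<(d+1)S$, we get $|\alpha'|\le d$. Comparing digits in base $d+1$ then gives $\alpha'=\alpha$.

With $\binom{|\alpha|}{\alpha}$ denoting the multinomial coefficient, define
$$G_z(t)=\frac1{1-\sum_iz_it^{e_i}}=\sum_\alpha\binom{|\alpha|}{\alpha}z^\alpha t^{e\cdot\alpha},\qquad K(t)=\sum_{|\alpha|\le d}d!\binom{|\alpha|}{\alpha}^{-1}c_\alpha t^{-e\cdot\alpha}.$$
Their product is a Laurent series $\sum_sh_st^s$ with integer coefficients. By the uniqueness just shown, $h_0=d!\,R(z)$.

Let $\mu=k2^b+1$. For $z\in X$, the coefficient of $t^u$ in $G_z$ has absolute value at most $\sum_{j\le u/S}(k2^b)^j\le\mu^{u/S}$. Therefore
$$|h_s|\le\Lambda\mu^s\quad(s\ge0),\qquad\text{where }\Lambda=d!\,A\mu^{d+1}.$$
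Take $B=8\Lambda\mu$. The series converges at $t=1/B$, and its terms with $s<0$ are integer multiples of $B$. Thus
$$Y:=K(1/B)\,G_z(1/B)=BI+h_0+\eta,\qquad I\in\mathbb Z,\qquad|\eta|\le2\Lambda\mu/B=\tfrac14 .$$
Since $|h_0+\eta|<B/2$, we conclude that
$$d!\,R(z)=\Big\lfloor Y+\frac12\Big\rfloor-B\Big\lfloor\frac YB+\frac12\Big\rfloor .$$

*Size and parameter length.* The value $G_z(1/B)$ is the output of one reciprocal neuron, shared by all $q+1$ polynomials. Each polynomial then needs two floor neurons. One more reciprocal, $q$ products and $q$ floors give $g$.

The width is $O(q)$, the depth is $O(1)$, and only $O(k+q)$ weights vary. They have $O((d+1)^{k+1}\log B)$ bits. Both $d$ and $\log B$ are at most $(2kmb)^{O(1)}$, which gives the stated bound. ∎

## 8 Conclusion

Exact representation at fixed size extends from uniform grids to all algebraic partitions of bounded degree with rational data. Among semialgebraic targets, these are exactly the families that one arithmetic architecture can represent with rational weights. The necessary depth for the full class is linear in the dimension and does not depend on the degree or the number of cells.

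Two quantitative questions remain. The network of Theorem 2 is extremely wide, and we have not proved a polynomial bound on its parameter length. It is open whether depth $O(D)$ can be combined with the width and bit length of Theorem 1. We have also not determined the optimal constant in the depth. All results concern exact real arithmetic and make no claim about numerical stability or training.
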